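# Multiscale support vector regression below the Sobolev embedding threshold: optimal error bounds at prescribed confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a function on a bounded Lipschitz domain in $R^d$ from $N$ point values when its smoothness $\beta>0$ in $L^p$ is at most $d/p$. Such a function may be discontinuous and unbounded. For $1\ge 1/q>1/p-\beta/d$ and $L\ge3$, we determine up to constants the smallest $L^q$ error that a randomized method can guarantee with probability $1-e^{-L}$. It is
$$\min\left\{1,\ N^{-\beta/d}+(m/N)^{\beta/d-1/p+1/q}\right\},$$
where $m=L/\log L$ if $\beta<d/p$, and $m=L^{1-1/p}$ for the limiting Sobolev space $H^{d/p}_p$, $p>1$. For $\beta<d/p$, the multiscale support vector regression (SVR) algorithm of Xu, Lu and Zhong attains this bound on stratified random sites. This requires a sufficiently smooth kernel, a sufficiently small refinement ratio and a new *a priori* parameter choice. In the same range, every linear method needs a number of samples exponential in $L$. A variant with trimmed data covers the limiting space. We also determine the optimal error of integration for the same classes.

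**Keywords:** multiscale analysis; support vector regression; radial basis functions; randomized approximation; confidence bounds

**AMS Subject Classifications:** 41A25; 65D12; 65C05; 46E35

## 1. Introduction

Compactly supported radial basis functions give sparse collocation matrices, but a single small support radius limits the accuracy. Multiscale schemes overcome this by correcting the residual on finer and finer data sets with shrinking radii [1]. Wendland [2] proved their convergence on bounded domains for interpolation and penalized least squares. Building on the single-level analysis in [3], Xu, Lu and Zhong [4] replaced the quadratic loss by Vapnik's loss
$$|x|_\epsilon=\max\{|x|-\epsilon,0\}$$
in order to avoid over-fitting. They proved convergence for targets in $H^\beta(\Omega)$ with $\beta>d/2$.

Their work leaves two questions. Its estimates are of the same type as those for least squares, so they do not show what the new loss gains. Moreover, the condition $\beta>d/2$, which recent multilevel analyses such as [5,6] retain, excludes jumps and unbounded singularities. We answer both questions together. Below the threshold, even exact data can be over-fitted, because a site may fall on a narrow spike of the target. Vapnik's loss limits the resulting damage to the smallest possible order.

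In this range the sites must be random. Heinrich [7] showed that the optimal *expected* $L^q$ error for smoothness $\beta$ in $L^p$ is of order $N^{-\beta/d+(1/p-1/q)_+}$. Krieg, Novak and Sonnleitner [8] obtained this order from independent uniform sites. The classical median trick [9] turns it into the bound $(L/N)^{\beta/d-(1/p-1/q)_+}$ with probability $1-e^{-L}$. For integration, Kunsch and Rudolf [10] found the sharp dependence on $N$ and $L$ when $\beta>d/p$. For lower smoothness, Kunsch [11] observed a polynomial dependence on the failure probability for linear quadrature. To our knowledge, the sharp dependence below the threshold was not known for either problem.

To describe our results, let $1\le p<\infty$ and $0<\beta\le d/p$, with $p>1$ in the case of equality. For $L\ge3$ put
$$a=\frac1p-\frac\beta d,\qquad m=m(L)=\begin{cases}L/\log L,&a>0,\\ L^{1-1/p},&a=0.\end{cases}\tag{1}$$
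Let $1\le q<1/a$. Theorem 6.1 shows that the minimal errors of $L^q$ recovery and of integration at confidence $1-e^{-L}$ satisfy
$$\begin{aligned}e_q(N,L)&\asymp\min\left\{1,\ N^{-\beta/d}+(m/N)^{1/q-a}\right\},\\ e_{\rm int}(N,L)&\asymp\min\left\{1,\ N^{-\beta/d}\min\{1,L/N\}^{1/2}+(m/N)^{1-a}\right\}.\end{aligned}\tag{2}$$
The lower bounds hold for all randomized methods, including adaptive ones. Thus the bound given by the median trick is not sharp. If $q<p$, the rate $N^{-\beta/d}$ even persists up to confidence $1-\exp(-N^c)$ for some $c>0$.

The setting of [4] is $p=q=2$. For $\beta<d/2$, multiscale SVR with suitable parameters reaches a small error $R$ with about $R^{-d/\beta}L/\log L$ samples, which is optimal. Every linear method, including multiscale least squares with *a priori* parameters, needs at least a constant times $R^{-d/\beta}e^{(1/2-\beta/d)L}$ samples. For $\beta=d/2$, for instance for $H^1$ in the plane, the optimal number is of order $R^{-2}\sqrt L$. In this limiting case we prove optimality for a variant with trimmed data, and not for the original algorithm.

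The proofs use several known devices: Wendland's contraction step [2], exponential weights in the manner of Combes and Thomas [12], a truncation of Calderón–Zygmund type, and Bakhvalov's random signs [13]. Our main tool is a pointwise estimate for the nonlinear multiscale iteration in which every datum has bounded influence.

Section 2 collects the preliminaries and states the algorithm. Section 3 proves the pointwise estimate, and Section 4 applies it to rough functions and noisy data. Section 5 treats the limiting smoothness and integration. Section 6 contains the lower bounds.

## 2. Preliminaries and algorithm

### 2.1. *Kernels and sampling sets*

Let $\Phi$ be a continuous radial function, supported in the closed unit ball, with
$$c_1(1+|\omega|^2)^{-\tau}\le\widehat\Phi(\omega)\le c_2(1+|\omega|^2)^{-\tau},\qquad\tau>d/2.\tag{3}$$
Wendland's functions provide examples with arbitrarily large $\tau$ [14]. The norm $\|\cdot\|_\Phi$ of the Hilbert space with reproducing kernel $\Phi$ is equivalent to that of $H^\tau(R^d)$.

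**ASSUMPTION 2.1**

- A1 *$\Omega\subset R^d$ is a bounded Lipschitz domain.*
- A2 *$h_k=\mu^{k-1}h_1$, where $0<\mu\le1/4$ and $h_1$ is sufficiently small in terms of $\Omega$ and $\tau$. The set $X_k=\{x_j^{(k)}\}_{j=1}^{N_k}\subset\Omega$ has fill distance at most $h_k$ and mutual distances at least $h_k/4$.*
- A3 *$\Phi_k=\eta_k^{-d}\Phi(\cdot/\eta_k)$, where $\eta_k=\nu h_k$ and $1/\mu\le\nu\le1/h_1$.*

It follows that $N_k\asymp h_k^{-d}$, so $n$ levels use $N\asymp h_n^{-d}$ values in total.

The letters $K,K_0$ denote constants that depend only on $\Phi$ and $\Omega$. The constants $C,c$ may also depend on $\mu,\nu,h_1$, the function class and the other fixed parameters. They never depend on $k,n,N,L$, the target, the data, or the regularization and cut-off parameters.

We have $\|U\|_{\Phi_k}=\eta_k^{d/2}\|U(\eta_k\cdot)\|_\Phi$. For $u\in H^\tau(\Omega)$ set
$$\|u\|_k=\min\{\|U\|_{\Phi_k}:U|_\Omega=u\}.$$
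Fix an integer $T>\max\{\tau,d\}$. We use two standard inequalities:
$$\|\pi U\|_\Phi\le K\|\pi\|_{C^T}\|U\|_\Phi,\tag{4}$$
$$\sum_j\alpha_j^2\le C\Big\|\sum_j\alpha_j\Phi(\cdot-x_j)\Big\|_\Phi^2.\tag{5}$$
The constant in (5) depends only on $\Phi$ and on a lower bound for the mutual distances of the $x_j$ [14, Theorem 12.3].

**LEMMA 2.2** (cf. [2]) *If $z\in H^\tau(\Omega)$ vanishes on $X_k$, then $\|z\|_{k+1}\le K\mu^\tau\|z\|_k$.*

*Proof* The sampling inequality [15] gives $\|z\|_{L^2(\Omega)}\le Kh_k^\tau\|z\|_{H^\tau(\Omega)}$, and (3) gives $\|z\|_{H^\tau(\Omega)}\le K\eta_k^{-\tau}\|z\|_k$. Stein's extension operator [16] is bounded on both $L^2$ and $H^\tau$. Therefore
$$\|z\|_{k+1}\le K\big(\|z\|_{L^2(\Omega)}+\eta_{k+1}^\tau\|z\|_{H^\tau(\Omega)}\big)\le K(\nu^{-\tau}+\mu^\tau)\|z\|_k,$$
and $\nu^{-1}\le\mu$. □

### 2.2. *The multiscale SVR algorithm*

**Algorithm 1** (multiscale SVR [4])

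Input: data $g_j^{(k)}$ on $X_k$ and parameters $\epsilon_k\ge0$, $\gamma_k>0$, for $k=1,\dots,n$. Output: $f_n$.

1. Set $f_0=0$.
2. For $k=1,\dots,n$, put $y_j=g_j^{(k)}-f_{k-1}(x_j^{(k)})$, compute
$$s_k=\arg\min_{s\in H^\tau(R^d)}\Big(\frac1{N_k}\sum_j\big|y_j-s(x_j^{(k)})\big|_{\epsilon_k}+\gamma_k\|s\|_{\Phi_k}^2\Big),$$
and set $f_k=f_{k-1}+s_k$.

We omit the superscript $(k)$ when the level is clear. The functional is strictly convex, and its minimizer is characterized by
$$s_k=\sum_j\alpha_j\Phi\Big(\frac{\cdot-x_j}{\eta_k}\Big),\quad\alpha_j\in B_k\,\partial|\cdot|_{\epsilon_k}\big(y_j-s_k(x_j)\big),\quad B_k:=\frac1{2\gamma_kN_k\eta_k^d}.\tag{6}$$
In particular $|\alpha_j|\le B_k$.

Let $\mathcal S_k(y)$ denote the minimizer for $\epsilon_k=0$, and let $\operatorname{clip}_b$ denote the projection onto $[-b,b]$. Since $\partial|\cdot|_\epsilon(r)\subset\partial|\cdot|(r-\operatorname{clip}_\epsilon r)$, (6) shows that
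$$s_k=\mathcal S_k(y')\quad\text{for some }y'\text{ with }\max_j|y_j'-y_j|\le\epsilon_k.\tag{7}$$

### 2.3. *Rough targets and random sampling*

With $a$ as in (1), we consider two cases.

- If $a>0$, then $Y$ is any normed space with continuous embeddings $B^\beta_{p,1}(R^d)\subset Y\subset B^\beta_{p,\infty}(R^d)$. This includes the Sobolev and Besov spaces, and $BV$ when $\beta=p=1<d$.
- If $a=0$, then $1<p<\infty$ and $Y$ is the Bessel potential space $H^{d/p}_p(R^d)$. This is the classical Sobolev space when $d/p$ is an integer.

The target class is $\mathcal F=\{f|_\Omega:\|f\|_Y\le1\}$, and every measurable representative is allowed. Throughout, $1\le q<1/a$ and $L\ge3$.

A *randomized method* evaluates the target at no more than $N$ points. Each point, and the output, may depend measurably on internal randomness and on the values already seen. We define $e_q(N,L)$ as the infimum of all $R$ for which some method $\mathcal A$ satisfies
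$$\mathbb P\big(\|f-\mathcal Af\|_{L^q(\Omega)}>R\big)\le e^{-L}\quad\text{for every }f\in\mathcal F.$$
The quantity $e_{\rm int}(N,L)$ is defined in the same way for the approximation of $\int_\Omega f$.

A random set $\{x_j\}$ is *stratified at scale $h$* if the $x_j$ are independent and uniformly distributed on disjoint deterministic sets $S_j\subset\Omega$ with $\operatorname{diam}S_j\le h$ and $|S_j|\ge c_0h^d$. Here $c_0>0$ is fixed.

This is compatible with A2. Take a maximal $h_k/2$-separated set $\{z_j\}\subset\Omega$ and put $S_j=B(z_j,h_k/8)\cap\Omega$. No independence between different levels is needed.

## 3. Multiscale SVR method for arbitrary data

This section is deterministic, and Assumption 2.1 is in force. Let
$$w(y)=\exp\big(-\theta\sqrt{1+|y|^2}\big).$$
For a finite sum $s=\sum_j\alpha_j\Phi(\cdot-x_j)$, write $s^w=\sum_jw(x_j)\alpha_j\Phi(\cdot-x_j)$.

**LEMMA 3.1** *There is $\theta\in(0,1]$, depending only on $\Phi$, such that every such sum satisfies*
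$$(s^w,ws)_\Phi\ge\tfrac12\|s^w\|_\Phi^2,\qquad\|ws\|_\Phi\le\tfrac32\|s^w\|_\Phi.$$

*Proof* Choose $\chi\in C_c^\infty$ equal to one on the unit ball, and put
$$\Gamma(y,z)=\chi(z)\Big(\frac{w(y)}{w(y-z)}-1\Big).$$
Then
$$(ws-s^w)(y)=\sum_jw(x_j)\alpha_j\,\Gamma(y,y-x_j)\,\Phi(y-x_j).$$
The function $\Gamma$ and each of its derivatives are uniformly $O(\theta)$. Fourier inversion in $z$ therefore gives
$$\Gamma(y,z)=\int\Gamma_\zeta(y)e^{i\zeta\cdot z}\,d\zeta,\qquad\|\Gamma_\zeta\|_{C^T}\le K\theta(1+|\zeta|)^{-2\tau-d-1}.$$
Hence $ws-s^w=\int\Gamma_\zeta s_\zeta\,d\zeta$, where $\widehat{s_\zeta}=\widehat{s^w}\,\widehat\Phi(\cdot-\zeta)/\widehat\Phi$. By (3), $\|s_\zeta\|_\Phi\le K(1+|\zeta|)^{2\tau}\|s^w\|_\Phi$. Now (4) yields $\|ws-s^w\|_\Phi\le K\theta\|s^w\|_\Phi$. Choose $\theta$ with $K\theta\le1/2$. □

With this $\theta$, define for $x\in\Omega$
$$w_{k,x}(y)=w\Big(\frac{y-x}{\eta_k}\Big),\qquad[u]_{k,x}=\eta_k^{-d/2}\|w_{k,x}u\|_k.$$
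The reproducing property and A2 give
$$w_{k,x}(y)|u(y)|\le K[u]_{k,x}\quad(y\in\Omega),\qquad\sum_jw_{k,x}(x_j^{(k)})\le C.\tag{8}$$

The next lemma bounds the influence of each datum.

**LEMMA 3.2** *For all data vectors $y,\tilde y$,*
$$[\mathcal S_k(y)-\mathcal S_k(\tilde y)]_{k,x}\le C\sum_jw_{k,x}(x_j)\min\{|y_j-\tilde y_j|,B_k\}.$$

*Proof* Translate and rescale so that $x=0$ and $\eta_k=1$, and write $w_j=w(x_j)$. By (6) and the separation of the sites, both solutions are bounded by $CB_k$. Clipping the data at twice this bound leaves the conditions (6) intact. It therefore suffices to prove the estimate with $|y_j-\tilde y_j|$ in place of the minimum.

Let $u$ be the difference of the two solutions, and let $\alpha_j,\tilde\alpha_j$ be their coefficients. Monotonicity of the subdifferential gives
$$(\alpha_j-\tilde\alpha_j)\big(y_j-\tilde y_j-u(x_j)\big)\ge0.$$
Multiply by $w_j^2$ and sum. Lemma 3.1 and (5) yield
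$$\tfrac12\|u^w\|_\Phi^2\le(u^w,wu)_\Phi\le\sum_jw_j^2(\alpha_j-\tilde\alpha_j)(y_j-\tilde y_j)\le C\|u^w\|_\Phi\sum_jw_j|y_j-\tilde y_j|.$$
Finally, $[u]_{k,x}\le\frac32\|u^w\|_\Phi$. □

For exact data, one step contracts wherever the residual is small compared with $B_k$. It is essential below that $K_0$ does not depend on $\mu$ or $\nu$.

**LEMMA 3.3** *Every $u\in H^\tau(\Omega)$ satisfies $[u]_{k+1,x}\le K[u]_{k,x}$. Moreover, there are $K_0\ge1$ and $c_*>0$ with the following property. If $r\in H^\tau(\Omega)$ and $e=r-\mathcal S_k(r|_{X_k})$, then $[e]_{k,x}\le4[r]_{k,x}$ and*
$$[e]_{k+1,x}\le\begin{cases}K_0\mu^{\tau-d/2}[r]_{k,x}&\text{if }[r]_{k,x}\le c_*B_k,\\ K_0[r]_{k,x}&\text{in any case.}\end{cases}$$

*Proof* For the first claim, rescale so that $x=0$ and $\eta_{k+1}=1$. Put $z=w_{k,x}^2u$. Then
$$w_{k+1,x}u=\pi z,\qquad\pi(y)=w(y)/w(\mu y)^2.$$
Since $\mu\le1/4$, the derivatives of $\pi$ of order at most $T$ are bounded by $Ke^{-\theta|y|/2}$.

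By (4), $z$ has an extension $Z=V(\mu\,\cdot)$ with $\|V\|_\Phi\le K[u]_{k,x}$. Split $Z=Z_0+Z_1$ into its frequencies $|\omega|\le1$ and $|\omega|>1$. Then
$$\|Z_0\|_{C^T}\le K\|\widehat V\|_{L^1}\le K\|V\|_\Phi,\qquad\|Z_1\|_\Phi\le K\mu^{\tau-d/2}\|V\|_\Phi.$$
The first claim follows, because (4) gives
$$\|\pi Z\|_\Phi\le K\big(\|Z_0\|_{C^T}\|\pi\|_\Phi+\|\pi\|_{C^T}\|Z_1\|_\Phi\big).$$
In the original coordinates, the same factorization also gives
$$[u]_{k+1,x}\le K\eta_{k+1}^{-d/2}\|w_{k,x}^2u\|_{k+1}.\tag{9}$$

Next let $s=\mathcal S_k(r|_{X_k})$, and rescale so that $x=0$ and $\eta_k=1$. Let $U$ be the minimal extension of $wr$. By (6), $\alpha_je(x_j)=B_k|e(x_j)|$. Hence
$$B_k\sum_jw(x_j)^2|e(x_j)|=(s^w,U-ws)_\Phi\le\|s^w\|_\Phi[r]_{k,x}-\tfrac12\|s^w\|_\Phi^2\le\tfrac12[r]_{k,x}^2.\tag{10}$$
The left side is nonnegative, so $\|s^w\|_\Phi\le2[r]_{k,x}$. Lemma 3.1 gives $[e]_{k,x}\le4[r]_{k,x}$, and the first claim gives $[e]_{k+1,x}\le K[r]_{k,x}$.

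For the contraction, return to the original coordinates and put $z=w_{k,x}^2e$. Choose $\phi\in C_c^\infty(B(0,1/4))$ with $\phi(0)=1$, and set
$$z_1=\sum_jz(x_j)\,\phi\big((\cdot-x_j)/h_k\big).$$
By (10), $\|z_1\|_k+\|z_1\|_{k+1}\le C\eta_k^{d/2}[r]_{k,x}^2/B_k$. By (4), $\|z\|_k\le K\eta_k^{d/2}[r]_{k,x}$. Since $z-z_1$ vanishes on $X_k$, Lemma 2.2 and (9) give
$$[e]_{k+1,x}\le K\mu^{\tau-d/2}[r]_{k,x}+C[r]_{k,x}^2/B_k.$$
For small $c_*$, the second term is at most the first whenever $[r]_{k,x}\le c_*B_k$. □

Given $0<\sigma<\tau-d/2$ and $\kappa>0$, we require
$$K_0\mu^{\tau-d/2}\le\rho:=\mu^\sigma/2,\qquad2K_0\mu^\kappa\le1.\tag{11}$$
This holds for all sufficiently small $\mu$. A smallness condition of the same kind is used in [2,4].

**THEOREM 3.4** *Let Assumption 2.1 and (11) hold, and suppose that $B_{k+1}\ge\mu^{-\kappa}B_k$ for $k<n$. Let $F_0=0$ and $F_1,\dots,F_n\in H^\tau(\Omega)$ satisfy $[F_k-F_{k-1}]_{k,x}\le AB_k$ for all $k$ and $x$. For arbitrary data, put*
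$$D_k(x)=[F_k-F_{k-1}]_{k,x}+\sum_jw_{k,x}(x_j^{(k)})\min\big\{|g_j^{(k)}-F_k(x_j^{(k)})|+\epsilon_k,\ B_k\big\}.$$
*Then, with a constant depending also on $A$, the output of Algorithm 1 satisfies*
$$[F_n-f_n]_{n,x}\le C\sum_{k=1}^n\rho^{n-k}D_k(x),\qquad x\in\Omega.\tag{12}$$

*Proof* Fix $x$. Put $r_k=F_k-f_{k-1}$, $\tilde s_k=\mathcal S_k(r_k|_{X_k})$ and $u_k=[r_k]_{k,x}$. By (7) and Lemma 3.2, $[\tilde s_k-s_k]_{k,x}\le CD_k$. Apply Lemma 3.3 to
$$r_{k+1}=(r_k-\tilde s_k)+(\tilde s_k-s_k)+(F_{k+1}-F_k).$$
With $D_0=0$ and $\Delta_k=C(D_{k-1}+D_k)$, we obtain $u_1\le\Delta_1$ and
$$u_{k+1}\le\Delta_{k+1}+\begin{cases}\rho u_k&\text{if }u_k\le c_*B_k,\\ K_0u_k&\text{in any case.}\end{cases}\tag{13}$$

In particular, $u_k\le\sum_{i\le k}K_0^{k-i}\Delta_i$. The hypotheses and (8) give $\Delta_i\le CB_i$, so by (11)
$$K_0^{k-i}\Delta_i\le C2^{-(k-i)}B_k.$$
Hence there is a fixed integer $J$ such that the terms with $k-i\ge J$ sum to at most $c_*B_k/2$. If $u_k>c_*B_k$, these terms can be absorbed on the left, and
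$$u_k\le2\sum_{0\le k-i<J}K_0^{k-i}\Delta_i\le C\sum_{i\le k}\rho^{k-i}\Delta_i.\tag{14}$$

Use (14) at the last index $k\le n$ with $u_k>c_*B_k$, if there is one, and use (13) afterwards. The factor $K_0$ then occurs at most once. If there is no such index, every step of (13) contracts. In both cases $u_n\le C\sum_i\rho^{n-i}\Delta_i$. Finally,
$$[F_n-f_n]_{n,x}\le[r_n-\tilde s_n]_{n,x}+[\tilde s_n-s_n]_{n,x}\le4u_n+CD_n.\qquad\square$$

## 4. Multiscale SVR method for rough functions and noisy data

Fix $f^*\in\mathcal F$ and identify it with an extension of norm at most one. With $m=m(L)$, set
$$m_k=(n-k+1)m,\qquad v_k=m_kh_k^d,\qquad t_k=v_k^{-a}.$$
Then $h_k^d\le v_k\le v_{k-1}\le Cv_k$. The two lemmas of this section hold for all $a\ge0$.

We give $X_k$ the measure with mass $h_k^d$ at each site. A nonnegative function on $R^d$, $\Omega$ or $X_k$ is called *$k$-small* if it is bounded by a sum $u'+u''$ with
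$$0\le u',u''\le Ct_k,\qquad\|u'\|_p\le Ch_k^\beta,\qquad\|u''\|_1\le Ct_kv_k.$$
If the function itself is bounded by $Ct_k$, the first condition can always be arranged by truncating $u'$ and $u''$.

Since $h_k^\beta\le t_kv_k^{1/p}$, Hölder's inequality shows that a $k$-small function $u$ satisfies
$$\|u\|_{L^q(\Omega)}\le C\big(h_k^\beta+v_k^{1/q-a}\big).\tag{15}$$
The two averaging operators
$$u\mapsto h_k^{-d}\int w_{k,x}(y)u(y)\,dy,\qquad u\mapsto\sum_jw_{k,x}(x_j)u(x_j)\tag{16}$$
are positive and bounded in the $L^1$ and $L^\infty$ norms, hence in $L^p$. They therefore preserve $k$-smallness.

### 4.1. *Comparison functions*

Expand $f^*=\sum_Qc_Q\psi_Q$ in compactly supported $C^T$ wavelets, normalized in the maximum norm. Here $Q$ runs over the dyadic cubes of side $2^{-i}$, $i\ge0$. We suppress the finitely many wavelet types per cube and include the scaling functions at $i=0$. The support of $\psi_Q$ lies in a fixed dilate $Q^*$ of $Q$.

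By the wavelet characterizations of $B^\beta_{p,\infty}$ and $H^\beta_p$ [17], there is a fixed $c>0$ such that the numbers $G_Q=c|c_Q||Q|^{-\beta/d}$ satisfy
$$\sum_{|Q|=2^{-id}}G_Q^p|Q|\le1\quad(i\ge0).\tag{17}$$
If $a=0$, the function $G=\sup_QG_Q1_Q$ satisfies in addition $\|G\|_{L^p}\le C$.

Let $P_k$ be the sum of the terms with $|Q|\ge h_k^d$. Call such a term *accepted* at level $k$ if $G_Q\le v_k^{-1/p}$, and *rejected* otherwise. Let $F_k$ be the sum of the accepted terms, and put $F_0=0$. A tall, narrow feature of $f^*$ is thus treated as noise until a later level. An accepted term remains accepted at all later levels.

**LEMMA 4.1** *The following statements hold.*

(i) *$\|f^*-P_k\|_{L^p}\le Ch_k^\beta$, and $\sum_{\rm rejected}|c_Q||Q|\le Ct_kv_k$.*

(ii) *$\|f^*-F_k\|_{L^q(\Omega)}\le C(h_k^\beta+v_k^{1/q-a})$.*

(iii) *The function $x\mapsto[F_k-F_{k-1}]_{k,x}$ is $k$-small.*

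(iv) *$|F_k|\le Cv_k^{-1/p}$, and $|F_k(x)-F_k(y)|\le Ct_k(1+v_k^{-1/d}|x-y|)$.*

*Proof* By (17), $G_Q\le|Q|^{-1/p}$. Hence every rejected cube has $|Q|<v_k$. For any family of cubes of side $2^{-i}$, bounded overlap gives
$$\Big\|\sum|c_Q|1_{Q^*}\Big\|_{L^q}\le C2^{-i\beta}\Big(\sum G_Q^q|Q|\Big)^{1/q}.$$
If $q\ge p$, the right side is at most $C2^{-id(1/q-a)}$. If $q\le p$ and the cubes are rejected, it is at most $C2^{-i\beta}v_k^{1/q-1/p}$. Summing these geometric series over $2^{-i}<h_k$, respectively over $2^{-id}<v_k$, proves (i) and (ii). For $q<p$ we also use that $\Omega$ is bounded.

For (iii), a smooth partition of unity at scale $h_k$ shows that
$$[\psi_Q]_{k,x}\le Ch_k^{-d}\int_{Q^*}w_{k,x}(y)\,dy\qquad\text{if }|Q|\ge h_k^d.$$
By (16), it suffices to show that $\Sigma_k=\sum|c_Q|1_{Q^*}$, summed over the newly accepted terms, is $k$-small.

Let $k\ge2$. A newly accepted term was either rejected at level $k-1$ or has $|Q|<h_{k-1}^d$. The first group contributes at most $Ct_kv_k$ in $L^1$, and the second at most $Ch_k^\beta$ in $L^p$. All these terms have $|Q|<v_{k-1}$ and $|c_Q|\le Cv_k^{-1/p}|Q|^{\beta/d}$, so $\Sigma_k\le Ct_k$. For $k=1$ we have $\|\Sigma_1\|_{L^p}\le C$ and $\Sigma_1\le Cv_1^{-1/p}$. This suffices, because $h_1$ is fixed and $v_1\ge h_1^d$.

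For (iv), summing $|c_Q|\le Cv_k^{-1/p}|Q|^{\beta/d}$ over all scales gives the first bound. The terms with $|Q|<v_k$ sum to at most $Ct_k$. The remaining terms have $|c_Q|\le C|Q|^{-a}$, so the gradient of their sum is bounded by $Ct_kv_k^{-1/d}$. □

### 4.2. *The sampled remainder*

The function $m(L)$ is increasing and $m(L)/L$ is decreasing. We can therefore define $L_k$ by $m(L_k)=m_k$, and we have $L_k\ge(n-k+1)L$. Put $b_k=h_k^{-ad}L_k^{-1/p}$.

**LEMMA 4.2** *We have $b_k\le t_k$ and $L_kb_k\le Cm_kt_k$. If $\{x_j\}$ is stratified at scale $h_k$ and $\xi_j=|f^*-P_k|(x_j)$, then with probability at least $1-2e^{-2L_k}$,*
$$h_k^d\sum_j\min\{\xi_j,b_k\}^p\le Ch_k^{\beta p},\qquad\sum_{j:\,\xi_j>b_k}\min\{\xi_j,t_k\}\le Cm_kt_k.\tag{18}$$

*Proof* We drop the index $k$. The inequality $b\le t$ follows from $m\le L$ and $a\le1/p$. The ratio $Lb/(mt)=L^{1-1/p}m^{a-1}$ equals one if $a=0$. If $a>0$, it is at most $L^{a-1/p}\log L\le C$.

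By Lemma 4.1(i) and stratification,
$$\sum_j\mathbb E(\xi_j/b)^p\le Cb^{-p}h^{\beta p-d}=CL.\tag{19}$$
Since $e^u\le1+2u$ on $[0,1]$, independence gives
$$\mathbb E\exp\Big(\sum_j\min\{\xi_j/b,1\}^p\Big)\le e^{CL}.$$
Markov's inequality proves the first bound in (18) outside an event of probability $e^{-2L}$.

Put $\xi_j''=\min\{\xi_j,t\}1_{\{\xi_j>b\}}$. The second bound follows in the same way once we show
$$\sum_j\log\mathbb Ee^{\lambda\xi_j''}\le CL\quad\text{for }\lambda=\frac{c'L}{mt}\tag{20}$$
with a fixed $c'>0$.

*The case $a>0$.* Take $c'=(1-ap)/2$. Then $e^{\lambda t}=L^{c'}$, so
$$e^{\lambda\xi_j''}-1\le e\,1_{\{\xi_j>b\}}+L^{c'}1_{\{\xi_j>1/\lambda\}}.$$
By (19), the expectations of the right sides sum to at most $CL(1+L^{c'}(\lambda b)^p)$. Since $L^{c'}(\lambda b)^p\le L^{-c'}(\log L)^p\le C$, this proves (20).

*The case $a=0$.* Take $c'=1$, so that $\lambda=L^{1/p}=1/b$. Let $p'=p/(p-1)$. We first derive a local form of Trudinger's inequality [18].

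Let $U_j$ be a ball of radius $Ch$ containing $S_j$ and all cubes $Q$ with $|Q|<h^d$ and $Q^*\cap S_j\ne\emptyset$. Put $A_j=\|G\|_{L^p(U_j)}$. These balls have bounded overlap, so $\sum_jA_j^p\le C$.

Let $G_j^*$ be the decreasing rearrangement of $G1_{U_j}$. Each of the cubes just described, if it has side $2^{-i}$, satisfies
$$|c_Q|\le C2^{-id/p}G_j^*(2^{-id-1}).$$
As a sequence in $i$, the right side has $\ell^p$ norm at most $CA_j$. By Hölder's inequality, the first $J$ scales of $f^*-P_k$ contribute at most $CJ^{1/p'}A_j$ everywhere on $S_j$.

Scale $i$ has $L^p(S_j)$ norm at most $C2^{-i\beta}A_j$. Since $\beta=d/p$, the remaining scales contribute at most $C2^{-J\beta}A_j$ in expectation. Hence
$$\mathbb P\big(\xi_j>CJ^{1/p'}A_j\big)\le C2^{-J\beta},\qquad J=1,2,\dots$$
It follows that $\xi_j=A_jZ_j$ with $\mathbb E\exp(cZ_j^{p'})\le C$.

If $\lambda A_j\le1$, then $e^{\lambda\xi_j''}\le1+(\lambda A_j)^pZ_j^pe^{Z_j}$, because $\xi_j''=0$ unless $\lambda\xi_j>1$. If $\lambda A_j>1$, Young's inequality gives $\lambda\xi_j''\le C(\lambda A_j)^p+cZ_j^{p'}$. In both cases $\log\mathbb Ee^{\lambda\xi_j''}\le C(\lambda A_j)^p$. Summing over $j$ proves (20). □

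Suppose now that each $X_k$ is stratified at scale $h_k$. Let $\mathcal G$ be the event that (18) holds at all levels. Then
$$\mathbb P(\mathcal G)\ge1-2\sum_{i\ge1}e^{-2iL}\ge1-3e^{-2L}\ge1-e^{-L}.$$
If $|Q|\ge h_k^d$, the cube $Q^*$ meets at most $C|Q|h_k^{-d}$ strata. Lemma 4.1(i) therefore gives
$$h_k^d\sum_j\sup_{S_j}|P_k-F_k|\le Ct_kv_k.\tag{21}$$
Together with (18), this shows that on $\mathcal G$
$$\min\{|f^*-F_k|,t_k\}\ \text{ is $k$-small on }X_k\text{ for every }k\le n.\tag{22}$$

### 4.3. *The error estimate*

**THEOREM 4.3** *Let $0<\beta<d/p$, and suppose that*
$$\sigma:=\max\{\beta,\ d(1/q-a)\}<\tau-d/2.$$
*Let Assumption 2.1 hold, let $\mu$ satisfy (11) with $\kappa=ad$, and let each $X_k$ be stratified at scale $h_k$. Given $L\ge3$ and a noise level $\delta\ge0$, choose*
$$0\le\epsilon_k\le\delta,\qquad\gamma_k=\frac{\big((n-k+1)\,m\,h_k^d\big)^a}{2N_k\eta_k^d},\qquad m=\frac L{\log L}.$$
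*For every $f^*\in\mathcal F$, the following holds with probability at least $1-e^{-L}$. Whenever the data satisfy $|g_j^{(k)}-f^*(x_j^{(k)})|\le\delta$, with at most $m$ arbitrary exceptions per level, Algorithm 1 gives*
$$\|f^*-f_n\|_{L^q(\Omega)}\le C\Big(N^{-\beta/d}+(m/N)^{1/q-a}+\delta\Big),\qquad N=\sum_kN_k.$$

*Proof* The choice of $\gamma_k$ means that $B_k=t_k$. Thus $B_{k+1}\ge\mu^{-ad}B_k$, and Lemma 4.1(iii) supplies the remaining hypothesis of Theorem 3.4.

On $X_k$ we have
$$\min\{|g^{(k)}-F_k|+\epsilon_k,t_k\}\le\min\{|f^*-F_k|,t_k\}+t_k1_{\rm exceptions}+2\delta.$$
On $\mathcal G$, the first two terms on the right are $k$-small. By (16) and Lemma 4.1(iii), $D_k$ is bounded by a $k$-small function plus $C\delta$. Hence (8), (12) and (15) give
$$\begin{aligned}\|F_n-f_n\|_{L^q(\Omega)}&\le C\sum_k\rho^{n-k}\big(h_k^\beta+v_k^{1/q-a}+\delta\big)\\&\le C\big(h_n^\beta+v_n^{1/q-a}+\delta\big)\sum_k(n-k+1)2^{-(n-k)}.\end{aligned}\tag{23}$$
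Add Lemma 4.1(ii), and use $h_n^d\asymp1/N$ and $v_n\asymp m/N$. □

The rule in [4] takes $\gamma_k$ of order at most $h_k^d$. For fixed $L$, the present rule decays more slowly, since $a<1$. The overlap $\nu$ stays fixed, so the collocation matrices remain sparse and uniformly well conditioned for all $N$ and $L$.

## 5. The limiting smoothness and integration

### 5.1. *Multiscale approximation with trimmed data*

For $a=0$ the numbers $t_k$ do not grow, so the proof of Theorem 4.3 does not apply. We then bound the influence of the data before fitting. The device combines a running median with the idea of the trimmed mean (see [19]).

**Algorithm 2** (trimmed data)

Input: exact data on $X_1,\dots,X_n$ and an integer $M\ge1$. Output: $f_n$.

1. Put $M_k=(n-k+1)M$. If $N_k\le2M_k$, replace all data on $X_k$ by zero.
2. Otherwise, let $\operatorname{med}_j$ be the median of the data at the $2M_k+1$ sites of $X_k$ nearest to $x_j$. For the $M_k$ indices with the largest $|g_j-\operatorname{med}_j|$, replace $g_j$ by $\operatorname{med}_j$. Break all ties by index.
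3. Run Algorithm 1 on the modified data $\tilde g^{(k)}$, with interpolation at each level.

By (6), interpolation is the case of Algorithm 1 in which $\epsilon_k=0$ and $\gamma_k$ is sufficiently small for the given data.

**THEOREM 5.1** *Let $0<\sigma<\tau-d/2$. Let Assumption 2.1 hold, let $\mu$ satisfy (11) with $\kappa=1$, and let each $X_k$ be stratified at scale $h_k$. Let $Y$ and $q$ be as in Section 2.3, with $a\ge0$ and $\max\{\beta,d(1/q-a)\}\le\sigma$. There are constants $C_*,C$ with the following property. If $M\ge C_*m(L)$ and $f^*\in Y$, then with probability at least $1-e^{-L}$ Algorithm 2 gives*
$$\|f^*-f_n\|_{L^q(\Omega)}\le C\Big(N^{-\beta/d}+(M/N)^{1/q-a}\Big)\|f^*\|_Y.$$

*Proof* The algorithm commutes with multiplication by positive constants, so we may assume $f^*\in\mathcal F$.

Call a site of $X_k$ *bad* if $|f^*-F_k|>t_k$ there. On $\mathcal G$, (22) and Chebyshev's inequality bound the number of bad sites by
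$$Ch_k^{-d}\big(t_k^{-p}h_k^{\beta p}+v_k\big)\le C_*m_k.$$
This defines $C_*\ge1$. By increasing $L$, we may assume that $M=C_*m(L)$. On $\mathcal G$, there are then at most $M_k$ bad sites at level $k$.

Suppose that $N_k>2M_k$. By A1 and A2, the sites used for $\operatorname{med}_j$ lie within distance $Cv_k^{1/d}$ of $x_j$. More than half of them are not bad. Lemma 4.1(iv) therefore gives
$$|\operatorname{med}_j-F_k(x_j)|\le Ct_k.$$
It follows that $|g_j-\operatorname{med}_j|\le Ct_k$ with at most $M_k$ exceptions, and step 2 replaces all of these. Thus $|\tilde g_j-F_k(x_j)|\le Ct_k$ for every $j$.

If $N_k\le2M_k$, then $v_k\ge c$, and the same bound follows from $|F_k|\le Cv_k^{-1/p}\le Ct_k$.

In both cases at most $2M_k$ values are changed. By (22), $|\tilde g^{(k)}-F_k|$ is $k$-small on $X_k$.

Apply Theorem 3.4 with $A=1$ and $B_k=B\mu^{-k}$. Here $B$ is so large that the hypothesis on the $F_k$ holds and every step interpolates. The constant in (12) does not depend on $B$. Each $D_k$ is $k$-small, so (23) with $\delta=0$ and Lemma 4.1(ii) complete the proof. □

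If $\tau>3d/2$, one may take $\sigma=d$. For given $M$, the same algorithm then serves all $\beta$, $p$ and $q$ in Section 2.3, and it needs no bound on $\|f^*\|_Y$.

### 5.2. *Integration*

As in [10,11], we integrate an approximation exactly and sample the residual. Here the residual is also clipped.

**THEOREM 5.2** *For the classes of Section 2.3 and $m=m(L)\le N$,*
$$e_{\rm int}(N,L)\le C\Big(N^{-\beta/d}\min\{1,L/N\}^{1/2}+(m/N)^{1-a}\Big).$$

*Proof* For bounded $N$, the zero method suffices. Otherwise, run Algorithm 2 with $\tau>3d/2$, $\sigma=d$, and as many levels as $N/2$ samples permit. Increasing $L$ by a bounded factor, we may assume that $M=C_*m(L)$ is an integer. Write $h,v,t,b$ for the quantities at level $n$.

Let $S_j$ be the Voronoi cells in $\Omega$ of a fixed maximal $h/2$-separated set with $N_n$ points, namely the one used to construct $X_n$ in Section 2.3. Draw new independent uniform points $y_j\in S_j$. These are stratified at scale $h$. The method returns
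$$I=\int_\Omega f_n+\sum_j|S_j|\,u(y_j),\qquad u=\operatorname{clip}_{2t}(f^*-f_n).$$

We condition on the first sample and assume that $\mathcal G$ holds. Summing the two parts of the $k$-small functions $D_k$ as in (23), we obtain
$$[F_n-f_n]_{n,x}\le V'(x)+V''(x),\qquad\|V'\|_p\le Ch^\beta,\quad\|V''\|_1\le Ctv.$$
By (8), $\sup_{S_j}|F_n-f_n|$ is at most $C$ times the mean of $V'+V''$ over $S_j$. Put $\xi=|f^*-P_n|$. Using also (21), we find nonnegative functions $W',W''$, constant on each cell, such that
$$|f^*-f_n|\le\xi+W'+W'',\qquad\|W'\|_p\le Ch^\beta,\quad\|W''\|_1\le Ctv.$$

By the definition of $b$ and Lemma 4.2,
$$b^{1-p}h^{\beta p}=(Lh^d)^{1-1/p}h^\beta=Lh^db\le Ctv.\tag{24}$$
Thus $\xi1_{\{\xi>b\}}$ and $W'1_{\{W'>b\}}$ have integrals at most $Ctv$. Moving the latter into $W''$, we may assume that $W'\le b$.

Put $u_0=\operatorname{clip}_{2b}(f^*-f_n)$. Then
$$\int_\Omega|f^*-f_n-u_0|\le Ctv,\qquad|u-u_0|\le2\min\{\xi,t\}1_{\{\xi>b\}}+W''.$$
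By Lemma 4.2, $\sum_j|S_j||u-u_0|(y_j)\le Ctv$ outside an event of probability $2e^{-2L}$. Outside another such event, Bernstein's inequality gives
$$\Big|\sum_j|S_j|u_0(y_j)-\int_\Omega u_0\Big|\le C\Big(\sqrt{Lh^d}\,\|u_0\|_2+Lh^db\Big).$$

It remains to bound $\sqrt{Lh^d}\,\|u_0\|_2$. We have $|u_0|\le u_1+\min\{W'',2b\}$, where $u_1=2\min\{\xi,b\}+W'$ satisfies $u_1\le3b$ and $\|u_1\|_p\le Ch^\beta$. The squared $L^2$ norm of $\min\{W'',2b\}$ is at most $Cbtv$, so by (24) this term contributes at most $Ctv$.

If $p\le2$, then $\|u_1\|_2^2\le Cb^{2-p}h^{\beta p}=Cb^2Lh^d$, and $u_1$ also contributes at most $Ctv$. If $p>2$, it contributes at most $C\sqrt{Lh^d}\,h^\beta$. By (24), this is at most $Ctv$ when $Lh^d\ge1$.

Since $h^d\asymp1/N$ and $tv\asymp(m/N)^{1-a}$, the claimed bound follows. The total failure probability is at most $7e^{-2L}<e^{-L}$. □

## 6. Lower bounds and optimality

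Call $\phi$ an *$(M,r)$-bump* if it is supported in a union of $CM$ dyadic cubes of side $r\le1$ and $|\partial^\alpha\phi|\le Cr^{-|\alpha|}$ for $|\alpha|\le T$. Interpolation between $L^p$ and $W^T_p$ gives
$$\|\phi\|_Y\le C\|\phi\|_{B^\beta_{p,1}}\le CM^{1/p}r^{ad}.\tag{25}$$

For $a=0$ we also use the atomic estimate for $H^\beta_p$ [17], which needs no moment conditions since $\beta>0$ and $p>1$. Let each $\phi_i$ be an $(M,2^{-i})$-bump, and let $U_i$ be the union of its cubes and their neighbours. The estimate gives
$$\Big\|\sum_i\phi_i\Big\|_Y\le C\Big\|\Big(\sum_i2^{2i\beta}1_{U_i}\Big)^{1/2}\Big\|_{L^p}.$$
At each point, the inner sum is at most a constant times its largest term. For $J$ distinct scales we obtain
$$\Big\|\sum_i\phi_i\Big\|_Y\le C\Big(\sum_i2^{id}|U_i|\Big)^{1/p}\le C(MJ)^{1/p}.\tag{26}$$

### 6.1. *Arbitrary methods*

**THEOREM 6.1** *Let $\Omega$ be a bounded Lipschitz domain, let $\mathcal F$ be one of the classes of Section 2.3, and let $1\le q<1/a$. Then both relations in (2) hold for all $N\ge1$ and $L\ge3$, with constants independent of $N$ and $L$.*

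*Proof* The zero method has bounded error. The remaining upper bounds follow from Theorems 5.1 and 5.2, or from Theorem 4.3 for recovery with $a>0$. For the lower bounds, fix a method. All test functions below are smooth, so their point values are unambiguous.

*Step 1: the terms containing $m$.* Let $M$ be an integer with $1\le M\le N$. The domain contains at least $2N/M$ disjoint open dyadic cubes of side $\ell\asymp(M/N)^{1/d}$. Run the method on the zero function. Some cube $Q$ receives at most $M/2$ points in expectation. With probability at least $1/2$, it receives at most $M$ points.

Divide $Q$ into $2^{2Jd}$ equal closed subcubes, where
$$J=\lceil C_1\log(2M)\rceil\ \text{ if }a>0,\qquad J=\lceil C_1M^{1/(p-1)}\rceil\ \text{ if }a=0,$$
and $C_1$ is large. There are $2^{2JdM}$ ordered $M$-tuples of subcubes. Hence there is a *fixed* union $U$ of at most $M$ subcubes that contains all sample points in $Q$ with probability at least $2^{-2JdM-1}$.

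We construct a large function that vanishes on $U$. Let $\varphi$ be a $(1,\ell)$-bump with values in $[0,1]$, supported in $Q$ and equal to one on the concentric cube of side $\ell/2$. For $J<i\le2J$, mollification gives an $(M,2^{-i}\ell)$-bump $\chi_i$ with values in $[0,1]$ that equals one on $U$. Put
$$H=\frac1J\sum_{i=J+1}^{2J}\chi_i,\qquad f=c\,\ell^{-ad}\varphi\,(1-H).$$
By (25) and (26),
$$\|\varphi H\|_Y\le\begin{cases}CM^{1/p}2^{-Jad}\ell^{ad},&a>0,\\ CM^{1/p}J^{1/p-1},&a=0.\end{cases}$$
Both expressions are at most $C\ell^{ad}$, so $\pm f\in\mathcal F$ for small $c$.

The support of $H$ has measure at most $CM2^{-Jd}\ell^d$. For large $C_1$, this is less than half the volume of the concentric cube. Therefore
$$\|f\|_{L^q}\ge c(M/N)^{1/q-a},\qquad\int f\ge c(M/N)^{1-a}.$$

On the event above, $f$ vanishes at every point that the method requests for the zero function. By induction over the requests, the method returns the same output for $f$ and $-f$. For one of the two signs, its error is therefore at least $\|f\|_{L^q}$, respectively $\int f$, with probability at least $2^{-2JdM-2}$.

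Now take $M=\min\{N,\lfloor c'm(L)\rfloor\}$. The product $JM$ is of order $M\log(2M)$ if $a>0$, and of order $M^{p/(p-1)}$ if $a=0$. For small $c'$, we thus have $2^{-2JdM-2}>e^{-L}$. This gives the terms containing $m$, provided that $M\ge1$.

If $M=0$, then $m(L)$ is bounded. In that case use $2N$ cubes of side $\ell\asymp N^{-1/d}$. One of them is empty with probability at least $1/2$. The same argument with $H=0$ gives failure probability at least $1/4>e^{-L}$.

*Step 2: the other terms.* This is Bakhvalov's argument [13], in the form used in [10]. Take bumps $\varphi_i$ as above on $2N$ disjoint cubes of side $\ell\asymp N^{-1/d}$, and independent uniform signs $\varsigma_i$. By (25),
$$f=c\,\ell^\beta\sum_i\varsigma_i\varphi_i\in\mathcal F.$$
Condition on the internal randomness and on the signs of the visited cubes. At least $N$ signs remain independent and uniform. Reversing all of them changes $f$ by at least $cN^{-\beta/d}$ in $L^q$. Hence the recovery error is at least $cN^{-\beta/d}$ with probability at least $1/2$.

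For integration, divide the unseen signs into $l=\min\{\lfloor L/3\rfloor,N\}$ groups of size at least $N/(2l)$. By the Paley–Zygmund inequality, a sum of $r$ signs is at least $\sqrt r/2$ with probability at least $3/32>e^{-3}$. The total unseen sum is therefore at least $c\sqrt{Nl}$ with probability greater than $e^{-L}$. The same is true of its negative. On one of these two events, the integration error is at least
$$c\,\ell^{\beta+d}\sqrt{Nl}\ \ge\ cN^{-\beta/d}\min\{1,L/N\}^{1/2}.$$
In both problems, averaging over the signs yields a fixed target with the stated failure probability. □

### 6.2. *Linear methods*

A method is *linear* if $\mathcal Af=\sum_{j=1}^Nf(x_j)\,G_j$, where the points $x_j$ and the functions $G_j\in L^q(\Omega)$ are random but do not depend on $f$. They may depend on $L$ and on the class. Multiscale interpolation and multiscale least squares are linear for every *a priori* choice of kernels, sites and parameters.

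**THEOREM 6.2** *Let $a>0$. Suppose that a linear method has $L^q$ error at most $R$ with probability at least $1-e^{-L}$ for every $f\in\mathcal F$. Then*
$$R\ge c\min\{1,\ e^{aL}/N\}^{1/q-a}.$$

*Proof* For bounded $L$ this follows from Theorem 6.1, so let $L$ be large. Put $M=\min\{N,\lfloor c'e^{aL}\rfloor\}\ge1$, with $c'$ to be chosen. Take $Q$, $\ell$ and $\varphi$ as in Step 1 above, and set
$$f_0=c\,\ell^{-ad}\varphi\in\mathcal F,\qquad\Delta=\|f_0\|_{L^q}\asymp(M/N)^{1/q-a}.$$
Suppose that $R<\Delta/2$. With probability at least $1/4$, the cube $Q$ contains at most $M$ points and $\|\mathcal Af_0\|_{L^q}\ge\Delta/2$.

Use a smooth partition of unity at scale $2^{-J}\ell$ to write $f_0=\sum_zf_z$, with at most $C2^{Jd}$ pieces of bounded overlap. On the event just described, at most $CM$ pieces have $\mathcal Af_z\ne0$. By linearity, one of them has $\|\mathcal Af_z\|_{L^q}\ge c\Delta/M$. Hence, for some fixed $z$,
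$$\mathbb P\big(\|\mathcal Af_z\|_{L^q}\ge c\Delta/M\big)\ge c\,2^{-Jd}.$$
Choose the largest $J$ for which the right side exceeds $e^{-L}$. Then $2^{Jd}\asymp e^L$.

By (25), the function $f=c\,2^{Jad}f_z$ belongs to $\mathcal F$. It satisfies $\|f\|_{L^q}\le C2^{-Jd(1/q-a)}\Delta\le C\Delta$. With probability greater than $e^{-L}$, however,
$$\|\mathcal Af\|_{L^q}\ge c\,e^{aL}\Delta/M\ge(c/c')\Delta.$$
For small $c'$ this gives $\|f-\mathcal Af\|_{L^q}>\Delta>R$, a contradiction. □

The design of the sites also matters. If they are independent and uniform on $\Omega$, a fixed cube of volume $c\min\{1,L/N\}$ is empty with probability greater than $2e^{-L}$. Step 1 with $H=0$ then gives the lower bound $c\min\{1,L/N\}^{1/q-a}$ for every method using these sites. Such sites are optimal in expectation [8], but for $q\ge p$ they do not attain (2) uniformly in $L$.
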